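\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,enumerate}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Unilateral Connectivity and the Long-Horizon Price of Anarchy in Linear Regulator Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the loss caused by competition in a general-sum linear regulator game can grow without bound as the horizon increases. The games have positive linear dynamics, elementwise input constraints and strictly positive linear running costs, and equilibria are taken in linear time-varying feedback. The answer is governed by the graph of those flows between states that no admissible input can shut off. Suppose this graph is unilateral: of any two nodes, at least one can be reached from the other. Then, in every equilibrium, every player pays at most a constant times what it would pay if it controlled all the inputs. The constant depends on the game but not on the horizon or the initial state, and the system need not be stabilizable. The condition is exact. Every other graph carries a stabilizable two-player game whose only linear feedback equilibrium has a cost exponential in the horizon. On unilateral graphs we also show that a stationary equilibrium exists if and only if the players can jointly stabilize the system. Two pollution games illustrate the results.
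\end{abstract}

\section{Introduction}
When several agents steer one dynamical system, each for its own benefit, the outcome is usually worse than under cooperation. The ratio of the two costs is the price of anarchy~\cite{KP}, which was studied for scalar linear-quadratic (LQ) differential games in~\cite{BZ}. In a dynamic game the loss can compound, since a small error in the closed-loop growth rate becomes an exponentially large factor over a long horizon.

Long-horizon behavior is delicate even in the LQ case. Finite-horizon equilibria need not converge as the horizon grows~\cite{SHK}, and a longer horizon need not stabilize a receding-horizon game, even if each player alone can control the system~\cite{SHNK}. Available guarantees involve the costs, through spectral conditions~\cite{SHNK} or monotonicity~\cite{Red,CZ}. A common wish to stabilize is not enough either: in shortest path games with positive costs, two players can block each other in an equilibrium of infinite cost~\cite{BEGV}.

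Gurpegui, Tomar and Tanaka~\cite{GTT} recently introduced general-sum Linear Regulator (LR) games for positive systems, extending the minimax problems of~\cite{GJTR}. They give a verification theorem for finite horizons, and they identify stationary equilibria with stabilizing solutions of coupled algebraic equations. They do not compare equilibrium play with cooperation. Their model has a feature that makes such a comparison possible. The input constraints leave certain flows between states open whatever the players do, and so attach a directed graph to each game. We call it the \emph{permanent graph}, and we ask: \emph{on which permanent graphs does the price of anarchy stay bounded as the horizon grows, whatever the players' costs?}

Under the two standing assumptions of~\cite{GTT}, and for equilibria in linear feedback, we prove the following.
\begin{enumerate}[C1]
\item If the permanent graph is unilateral, all equilibrium costs are within a horizon-independent factor of the cooperative optimum, for any number of players (Theorem~\ref{thm:main}).
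\item On every other graph there is a stabilizable two-player game whose unique equilibrium has exponentially growing cost (Theorem~\ref{thm:converse}).
\item The unilateral graphs are also exactly those on which joint stabilizability forces all equilibria to be exponentially stabilizing, uniformly in the horizon (Corollary~\ref{cor:equiv}).
\item On unilateral graphs, joint stabilizability is equivalent to the existence of a stationary equilibrium (Theorem~\ref{thm:inf}).
\end{enumerate}

The starting point is that the value vectors of all players are propagated by the same positive system. On a strongly connected graph, such a system makes large vectors nearly proportional. This is the classical weak ergodicity principle~\cite{Birkhoff,Cohen}, and players with proportional values act as a team. On a unilateral graph, however, the states can grow at different rates and the value vectors need not become proportional. We bound instead the time integral of the part of the disagreement that can affect a decision. The estimate is in the spirit of those for cut-balanced consensus~\cite{HT}, although our weights are not cut-balanced. It relies on the fact that equilibrium play closes all flows into much more expensive states.

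\subsection{Notation}
Inequalities and absolute values are entrywise. We write $\one$ for the all-ones vector, $\one_S$ for the indicator of a set $S$, $e_v$ for a unit vector, and $b^\pm=\max(\pm b,0)$. The spectral abscissa of $M$ is $\alpha(M)$, and $M_S$ is its principal submatrix on $S$. The index $i$ denotes a player, $a$ a scalar input (a \emph{channel}), and $j,k,l,m,v,w$ state coordinates (\emph{nodes}). The letters $c,C$ denote positive constants that may change from line to line. They depend only on the system and cost data, never on the horizon, the time or the equilibrium.

\section{Preliminaries}
A square matrix $M$ is Metzler if its off-diagonal entries are nonnegative. Its graph has an edge $v\to w$ when $v\ne w$ and $M_{wv}>0$. We use the following standard facts~\cite{BP}. The number $\alpha(M)$ is an eigenvalue with a nonnegative eigenvector. One has $\alpha(M)<z$ if and only if $M\zeta<z\zeta$ for some $\zeta>0$, and then $(zI-M)^{-1}\ge0$. If the graph is strongly connected, the eigenvector is positive and every proper principal submatrix has a strictly smaller abscissa. Transition matrices of time-varying Metzler systems are nonnegative.

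We say that $v$ \emph{reaches} $w$ if there is a directed path, possibly of length zero, from $v$ to $w$.
\begin{defn}
A directed graph is \emph{unilateral} if, for any two nodes, at least one reaches the other.
\end{defn}
Strongly connected graphs and directed paths are examples. In a unilateral graph reachability is a total preorder, so some walk visits every node. We always number the nodes $1,\dots,n$ in the order of their last visits by such a walk. Then
\begin{enumerate}[(O1)]
\item $v$ reaches $w$ whenever $v\le w$;
\item each $v<n$ has an edge to a node $v^+>v$ that reaches $v+1$.
\end{enumerate}
For (O2), let $v^+$ be the node that follows the last visit to $v$.

The next lemma provides the cooperative benchmark: up to a constant factor, one static gain keeps the state as small as any input can. It is a continuous-time version of growth optimality results of Rothblum and Whittle~\cite{RW} and Zijm~\cite{Zijm}. We include a proof, by the Laurent expansion method of that literature.

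\begin{lem}\label{lem:static}
Let $E\ge0$ and let $A-|B|E$ be Metzler. There is a matrix $M^*=A-BK^*$ with $|K^*|\le E$ such that every trajectory of $\dot x=Ax+Bu$, $|u|\le Ex$, $x(0)\ge0$, satisfies
\[
\one^\top x(t)\ge c\,\one^\top e^{tM^*}x(0),\qquad t\ge0 .
\]
\end{lem}
\begin{proof}
Let $\mathcal M$ be a finite nonempty set of Metzler matrices that is closed under replacing a column of one member by the same column of another. We show by induction on the dimension that there are $M^*\in\mathcal M$ and a vector function $q$ such that, for large $\tau$,
\begin{equation}\label{eq:q}
q'\le M^\top q\ \ \forall M\in\mathcal M,\qquad e^{\tau M^{*\top}}\one\le Cq(\tau),
\end{equation}
where each entry of $q$ is a real exponential times a polynomial with positive leading coefficient.

Let $\lambda=\min_{\mathcal M}\alpha(M)$ and $z>\lambda$. Among the members with abscissa below $z$, choose $M^\circ$ so that $V(z)=(zI-M^{\circ\top})^{-1}\one>0$ has the least sum of entries. Then
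\begin{equation}\label{eq:V}
zV(z)\le M^\top V(z)+\one\qquad\forall M\in\mathcal M .
\end{equation}
Otherwise one column exchange gives $\tilde M$ with $(zI-\tilde M^\top)V\ge\one$, strictly in one entry, so that $\alpha(\tilde M)<z$ and $\tilde M$ has a smaller sum. One matrix $M^\circ$ is chosen along a sequence $z\downarrow\lambda$. Fix it, and note that $\alpha(M^\circ)=\lambda$.

If a rational function $\psi$ is nonnegative along this sequence, the residue of $e^{z\tau}\psi(z)$ at $\lambda$ is either identically zero, when there is no pole, or $e^{\lambda\tau}$ times a polynomial with positive leading coefficient. Let $q^\circ(\tau)$ be the residue of $e^{z\tau}V(z)$. By~\eqref{eq:V}, for large $\tau$,
\[
(q^\circ)'=M^{\circ\top}q^\circ\le M^\top q^\circ\qquad\forall M\in\mathcal M .
\]
The set $S$ of nodes where $V$ has a pole at $\lambda$ is nonempty. Let $W$ be its complement. Since $q^\circ$ vanishes on $W$ and is eventually positive on $S$, the matrix $M^\circ$ has no edge from $W$ to $S$. If $W$ is empty, $M^\circ$ and $q^\circ$ satisfy~\eqref{eq:q}. Otherwise $(zI-M_W^{\circ\top})^{-1}\one$ stays bounded as $z\downarrow\lambda$, so $\alpha(M_W^\circ)<\nu$ for some $\nu<\lambda$.

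Apply the induction hypothesis to the blocks $M_W$ of the members with no edge from $W$ to $S$. This gives such a member $M^\bullet$ and a function $q^\bullet$ on $W$. Comparison with $M^\circ_W$ shows that $q^\bullet$, and hence its derivative, is $O(e^{\nu\tau})$. Let $q=q^\circ$ on $S$ and $q=q^\bullet$ on $W$. Let $M^*$ take its columns in $S$ from $M^\circ$ and its columns in $W$ from $M^\bullet$.

The first inequality in~\eqref{eq:q} holds on $S$ because $q^\bullet\ge0$. At $v\in W$ it holds by induction if $M$ has no edge from $v$ to $S$. If there is such an edge, it holds because $(M^\top q)_v\ge ce^{\lambda\tau}-Ce^{\nu\tau}$. The second inequality holds on $W$ by induction. On $S$, the function $q_S$ is an eventually positive solution of $q_S'=M_S^{\circ\top}q_S$. Hence $e^{tM_S^{\circ\top}}\one\le Ce^{-\lambda(\tau-t)}q_S(\tau)$ for large $\tau$ and $0\le t\le\tau$. Variation of constants gives
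\[
(e^{\tau M^{*\top}}\one)_S\le Cq_S(\tau)\Big(1+\int_0^\tau e^{(\nu-\lambda)t}dt\Big),
\]
which completes the induction.

Now take $\mathcal M=\{A-BK:|K|=E\}$. After a time shift, $q>0$ and~\eqref{eq:q} hold for all $\tau\ge0$. In particular $q'\le A^\top q-E^\top|B^\top q|$. Along an admissible trajectory $x\ge0$, so $\tau\mapsto q(t-\tau)^\top x(\tau)$ is nondecreasing. Thus $q(0)^\top x(t)\ge q(t)^\top x(0)$, and the lemma follows.
\end{proof}

\section{Problem Formulation}
An LR game~\cite{GTT} has $N$ players, dynamics
\begin{equation}\label{eq:dyn}
\dot x=Ax+\textstyle\sum_{i=1}^NB_iu_i,\qquad |u_i|\le E_ix,
\end{equation}
with $x\in\R^n_+$ and $E_i\ge0$, and costs
\begin{equation}\label{eq:cost}
J_i(t,x,u)=\int_t^T\big(s_i^\top x(t')+r_i^\top u_i(t')\big)dt' .
\end{equation}
Write $B=[B_1\cdots B_N]$, and let $E$, $r$, $u$ be the corresponding stacked arrays. Channel $a$ has column $b_a$ in $B$ and entry $r_a$ in $r$. Throughout, an LR game is required to satisfy the two assumptions of~\cite{GTT}.
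\begin{ass}\label{ass:1}
The matrix $A_-:=A-|B|E$ is Metzler.
\end{ass}
\begin{ass}\label{ass:2}
Each player has $s_i>E_i^\top|r_i|$.
\end{ass}
The game is \emph{stabilizable} if $A-BK$ is Hurwitz for some $|K|\le E$. Each entry of $A_-$ is the least value that this entry of $A-BK$ can take, which motivates the next definition.
\begin{defn}
The \emph{permanent graph} $G$ of the game is the graph of $A_-$.
\end{defn}
\begin{defn}
A \emph{linear equilibrium} on $[0,T]$ is a profile $u_i=-K_i(t)x$, with $K_i$ measurable and $|K_i|\le E_i$, such that from no pair $(t,x)\in[0,T]\times\R^n_+$ can a player lower its cost by using another admissible input while the others keep their gains.
\end{defn}
Let $J_i^{\rm c}(t,x)$ be the infimum of $J_i(t,x,u)$ over all admissible joint inputs $u$, that is, the cost of player $i$ when it controls every channel. The price of anarchy is
\[
\mathrm{PoA}(T)=\sup\frac{\sum_iJ_i(0,x_0,u^*)}{\inf_u\sum_iJ_i(0,x_0,u)},
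\]
where the supremum is over linear equilibria $u^*$ and nonzero $x_0\ge0$. The denominator is at least $\sum_iJ_i^{\rm c}(0,x_0)$.

We work in the time to go $\tau=T-t$, and a prime denotes $d/d\tau$. Under the stacked gain $K$, the cost of player $i$ is $p_i(\tau)^\top x$, where
\begin{equation}\label{eq:p}
p_i'=M^\top p_i+f_i,\qquad p_i(0)=0,
\end{equation}
with $M=A-BK$ and $f_i=s_i-K_i^\top r_i$. For a channel $a$ of player $i$, let $\sigma_a=r_a+b_a^\top p_i$ be its input gradient. The verification argument of~\cite[Thm.~2]{GTT} gives the following.

\begin{lem}\label{lem:char}
A measurable gain $|K|\le E$ is a linear equilibrium if and only if, almost everywhere,
\begin{equation}\label{eq:sign}
K_{av}\sigma_a=E_{av}|\sigma_a|\qquad\text{for all }a,v .
\end{equation}
\end{lem}
\begin{proof}
Fix $i$. Let $\tilde p$ solve the Lipschitz equation $\tilde p'=s_i+(M+B_iK_i)^\top\tilde p-E_i^\top|\tilde\sigma|$ with $\tilde p(0)=0$, where $\tilde\sigma=r_i+B_i^\top\tilde p$. Differentiating $\tilde p^\top x$ shows that an input $u_i$ costs
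\[
\tilde p(T-t)^\top x+\int_t^T\big(\tilde\sigma^\top u_i+|\tilde\sigma|^\top E_ix\big)dt' .
\]
The integrand is nonnegative and can be made zero. So $K_i$ is a best reply from every $(t,x)$ exactly when $p_i=\tilde p$. By~\eqref{eq:p}, this is equivalent to~\eqref{eq:sign} for the channels of player $i$.
\end{proof}

\begin{rem}
All equilibria of~\cite[Thm.~2]{GTT} are linear equilibria. We do not assume that switching times are isolated or that equilibria are unique. Conditions~\eqref{eq:p} and~\eqref{eq:sign} form an upper semicontinuous differential inclusion with compact convex values and linear growth, so solutions exist by standard theory~\cite{Filippov}.
\end{rem}

\section{Main Results}
\subsection{Finite Horizon}
\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold and that the permanent graph is unilateral. There is a constant $C$, depending only on the matrices and cost vectors of the game, such that every linear equilibrium $u^*$ on every horizon $T$ satisfies
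\[
J_i(t,x,u^*)\le C\,J_i^{\rm c}(t,x)
\]
for all $i$ and all $(t,x)\in[0,T]\times\R^n_+$. In particular, $\sup_T\mathrm{PoA}(T)<\infty$.
\end{thm}
Thus, when the cooperative cost grows like $T^ke^{\lambda T}$, equilibrium play reproduces both $\lambda$ and $k$.

The proof uses two lemmas. Fix a linear equilibrium, number the nodes so that (O1) and (O2) hold, and take $y=p_1$ as a reference. By Assumption~\ref{ass:2}, $c\one\le f_i\le C\one$. Hence~\eqref{eq:p} gives a constant $\kappa\ge1$ with
\begin{equation}\label{eq:kappa}
\kappa^{-1}y\le p_i\le\kappa y .
\end{equation}
Choose $\gamma>0$ with $A_-+\gamma I\ge0$. Then $y'\ge-\gamma y+c\one$, so $y\ge c\min(\tau,1)\one$. Also $y\le C\tau\one$ for $\tau\le1$. We write the equation of $y$ as
\begin{equation}\label{eq:rho}
y'=A^\top y-E^\top|B^\top y|+\rho+f_1,
\end{equation}
where
\[
\rho_v=\textstyle\sum_a\big(E_{av}|b_a^\top y|-K_{av}b_a^\top y\big)\ge0
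\]
measures how far the gain is from minimizing $(M^\top y)_v$. Statements involving derivatives or gains are meant almost everywhere.

Put $\mu_a(y)=\min(b_a^{+\top}y,b_a^{-\top}y)$. Call channel $a$ \emph{contested} at time $\tau$ if
\begin{equation}\label{eq:contested}
\max(b_a^{+\top}y,b_a^{-\top}y)\le\kappa^2\mu_a(y)+\kappa|r_a| .
\end{equation}
If $a$ is not contested, then by~\eqref{eq:kappa} the numbers $\sigma_a$ and $b_a^\top y$ are nonzero and have the same sign. By~\eqref{eq:sign}, $K_{av}=\operatorname{sign}(b_a^\top y)E_{av}$ for all $v$, so $a$ contributes nothing to $\rho$.

The first lemma shows that no flow enters a much more expensive node.
\begin{lem}\label{lem:scale}
For $\tau\ge1$ we have $|y'|\le Cy$. Moreover, $y_w\le Cy_v$ in each of the following cases:
\begin{enumerate}[(a)]
\item $v$ reaches $w$ in $G$;
\item $B_{wa}E_{av}\ne0$ for a contested channel $a$;
\item $M_{wv}\ne0$.
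\end{enumerate}
\end{lem}
\begin{proof}
The map $F(y)=(A_-+\gamma I)^\top y+2E^\top\mu(y)$ is nonnegative, monotone, positively homogeneous and Lipschitz on $\R^n_+$. Equation~\eqref{eq:rho} reads $y'+\gamma y=F(y)+\rho+f_1$, and~\eqref{eq:contested} gives $\rho\le\kappa^2F(y)+C\one$. Fix $\tau\ge1$ and let $z(t)=e^{\gamma(t-\tau)}y(t)$ on $[\tau-\frac12,\tau]$. Since $y\ge c\one$ there,
\begin{equation}\label{eq:z}
F(z)\le z'\le C\big(F(z)+z\big).
\end{equation}
In particular $z\le y(\tau)$.

We claim that $F(y(\tau))\le Cy(\tau)$. Treat the nodes in decreasing order of $y_v(\tau)$. Let $S$ be the set of nodes treated before $v$, and suppose that $z_w\ge y_w(\tau)/2$ on $[\tau-\delta,\tau]$ for all $w\in S$. Initially $S$ is empty and $\delta=\frac12$. Let $y^S$ be $y(\tau)$ with the entries outside $S$ set to zero. Integrating the left inequality in~\eqref{eq:z} gives $y_v(\tau)\ge\frac\delta2F_v(y^S)$. Since $\|y(\tau)-y^S\|_\infty=y_v(\tau)$, we obtain
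\[
F_v(y(\tau))\le(2/\delta+C)\,y_v(\tau).
\]
The right inequality in~\eqref{eq:z} now gives $z_v'\le(C/\delta)y_v(\tau)$. So the hypothesis extends to $S\cup\{v\}$ with $c\delta$ in place of $\delta$. After $n$ steps the claim follows, and with it $|y'|\le Cy$.

By the claim, $(A_-)_{wv}y_w\le Cy_v$ for $w\ne v$, and $E_{av}\mu_a(y)\le Cy_v$. The first bound gives (a). The second, with~\eqref{eq:contested}, gives (b). For (c), let $w\ne v$ and write
\[
M_{wv}=(A_-)_{wv}+\textstyle\sum_a\big(|B_{wa}|E_{av}-B_{wa}K_{av}\big).
\]
Some term is positive. By (a) and (b), we may assume that it belongs to an uncontested channel $a$. Then $E_{av}>0$, and $B_{wa}$ has the sign opposite to $b_a^\top y$. Hence $|B_{wa}|y_w\le\mu_a(y)\le Cy_v$.
\end{proof}

Set $y_{n+1}=1$ and $\theta_j=y_{j+1}/y_j$. For $\tau\ge1$, Lemma~\ref{lem:scale}(a) and (O1) give $y_w\le Cy_v$ whenever $v\le w\le n+1$. Therefore
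\begin{equation}\label{eq:theta}
y_w/y_v\le C\theta_j\qquad\text{for }v\le j<w\le n+1 .
\end{equation}
Let $h_{iv}=(p_i)_v/y_v\in[\kappa^{-1},\kappa]$. We measure the disagreement on the first $m$ nodes by
\[
\omega_m=\sum_{k\le m}\chi_k,\qquad
\chi_k=\sum_i\sum_{v<k}\frac{y_k}{y_v}\,|h_{iv}-h_{ik}| .
\]
The second lemma shows that $\omega_m$ controls $\rho$, and that it can accumulate only as fast as the nodes after $m$ supply it.

\begin{lem}\label{lem:align}
Let $m\le n$. For $\tau\ge1$ and $v\le m$,
\begin{equation}\label{eq:regret}
\rho_v\le C(\omega_my_v+y_{m+1}).
\end{equation}
For every interval $I\subset[1,T]$,
\begin{equation}\label{eq:align}
\int_I\omega_m\le C\Big(1+\int_I\theta_m\Big).
\end{equation}
\end{lem}
\begin{proof}
Let $a$ be a contested channel of player $i$ with $E_{av}>0$, and put
\[
\varepsilon=\sigma_a-h_{iv}b_a^\top y=r_a+\textstyle\sum_wB_{wa}y_w(h_{iw}-h_{iv}).
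\]
By~\eqref{eq:sign}, the contribution of $a$ to $\rho_v$ is at most $2\kappa E_{av}|\varepsilon|$. In $\varepsilon$, the term $r_a$ and the terms with $w>m$ are bounded by $Cy_{m+1}$. A term with $v<w\le m$ is bounded by $Cy_v\chi_w$. A nonzero term with $w<v$ has $y_w\le Cy_v$ by Lemma~\ref{lem:scale}(b), so it is bounded by $Cy_v\chi_v$. This proves~\eqref{eq:regret}.

For~\eqref{eq:align}, fix $i$ and write $h_v=h_{iv}$. By~\eqref{eq:p},
\[
h_v'=\sum_{w\ne v}g_{vw}(h_w-h_v)+\frac{(f_i)_v-h_v(f_1)_v}{y_v},
\]
where $g_{vw}=M_{wv}y_w/y_v\ge0$. These weights satisfy
\begin{equation}\label{eq:g}
g_{vv^+}\ge c\,\theta_v\ \ (v<n),\qquad g_{vw}\le C\theta_l\ \ (w\le l<v).
\end{equation}
The first bound follows from (O2) and Lemma~\ref{lem:scale}(a). For the second, $g_{vw}\ne0$ implies $y_w\le Cy_v$ by Lemma~\ref{lem:scale}(c). Then $g_{vw}\le C$, while $\theta_l\ge c\,y_v/y_w\ge c$ by~\eqref{eq:theta}.

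Fix $k\le m$ and let $\phi=\theta_m+\sum_{k<w\le m}\chi_w$. For $v\le k$,
\begin{equation}\label{eq:redirect}
\Big|h_v'-\sum_{w\ne v}g_{vw}\big(h_{\min(w,k)}-h_v\big)\Big|\le C\phi .
\end{equation}
Indeed, for $k<w\le m$ we have $g_{vw}\le Cy_w/y_k$, so $g_{vw}|h_w-h_k|\le C\chi_w$. The weights $g_{vw}$ with $w>m$, and the factor $1/y_v$, are at most $C\theta_m$ by~\eqref{eq:theta}.

Let $H_j=\max_{j\le v\le k}h_v$, and let $\Delta_j=H_j-H_{j+1}\ge0$ for $j<k$. Almost everywhere, $H_j'=h_v'$ for a maximizing index $v$. Consider the sum in~\eqref{eq:redirect} for this $v$.
\begin{itemize}
\item The terms with $w\ge j$ are nonpositive.
\item If $\Delta_j>0$, then $v=j$, and the term $w=j^+$ is at most $-c\,\theta_j\Delta_j$.
\item If $w<j$, then $h_w-h_v\le\sum_{l=w}^{j-1}\Delta_l$, and $g_{vw}\le C\theta_l$ for each of these $l$ by~\eqref{eq:g}.
\end{itemize}
Hence, for $j<k$,
\[
H_j'\le-c\,\theta_j\Delta_j+C\sum_{l<j}\theta_l\Delta_l+C\phi .
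\]
Since $|H_j|\le\kappa$, integration and induction on $j$ give $\int_I\theta_j\Delta_j\le C(1+\int_I\phi)$. By~\eqref{eq:theta}, for $v<k$,
\[
\frac{y_k}{y_v}(h_v-h_k)^+\le C\sum_{j=v}^{k-1}\theta_j\Delta_j .
\]
The same argument applies to $-h$. Summing over $v$ and $i$,
\[
\int_I\chi_k\le C\Big(1+\int_I\theta_m+\sum_{k<w\le m}\int_I\chi_w\Big).
\]
Downward induction on $k$, starting at $k=m$, proves~\eqref{eq:align}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M^*$ from Lemma~\ref{lem:static} and let $\hat y(\tau)=\int_0^\tau e^{tM^{*\top}}\one\,dt$. By that lemma and Assumption~\ref{ass:2}, $J_i^{\rm c}(t,x)\ge c\,\hat y(T-t)^\top x$. In view of~\eqref{eq:kappa}, it suffices to prove $y\le C\hat y$. For $\tau\le1$ both sides are comparable to $\tau\one$, so let $\tau\ge1$.

The graph of $M^*$ contains $G$. By (O1), each of its strongly connected components is an interval $D=\{l,\dots,m\}$, with no edge from $D$ to a node before $l$. We treat the components from last to first. With $\hat y_{n+1}=1$, we may therefore assume that $y_{m+1}\le C\hat y_{m+1}$.

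\emph{Step 1: scalar inequalities.} Let $\lambda=\alpha(M^*_D)$, and choose $\zeta^m>0$ with $M_D^*\zeta^m=\lambda\zeta^m$. Proper principal submatrices have smaller abscissa. So there are $\beta>0$ and vectors $\zeta^k>0$, for $l\le k<m$, with $M^*_{\{l,\dots,k\}}\zeta^k\le(\lambda-\beta)\zeta^k$. Put
\[
Y_k=\sum_{v=l}^k\zeta^k_vy_v,\qquad Z=\sum_{v=l}^m\zeta^m_v\hat y_v,\qquad R=\frac{Y_m}{Z}.
\]
Each $Y_k$ lies between $cy_l$ and $Cy_l$. From~\eqref{eq:rho} we have $y'\le M^{*\top}y+\rho+C\one$. Applying~\eqref{eq:regret} with index $m$, and then with index $k<m$, gives
\begin{align}
Y_m'&\le(\lambda+C\omega_m)Y_m+Cy_{m+1},\label{eq:Ym}\\
Y_k'&\le(\lambda-\beta+C\omega_k+C\theta_k)Y_k .\label{eq:Yk}
\end{align}

Next, $(M^*+\gamma I)^\top\one\le C\one$ implies $(M^*+\gamma I)^\top\hat y\le C\hat y$. So $\hat y_w\le C\hat y_v$ whenever $v$ reaches $w$ in the graph of $M^*$. In particular $Z\le C\hat y_v$ for $v\in D$, and it remains to bound $R$. In $\hat y'=M^{*\top}\hat y+\one$, use the edge $m\to m^+$ if $m<n$, and the term $\one$ if $m=n$. This gives
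\begin{equation}\label{eq:Z}
Z'\ge\lambda Z+c\,\hat y_{m+1}\ge\lambda Z+c\,y_{m+1}.
\end{equation}
In the next two steps, $\eta\in(0,1)$ and $L>0$ are parameters, and the constant $C_0$ depends on neither.

\emph{Step 2: no gap inside $D$.} Suppose that $\theta_k\ge\eta$ for all $l\le k<m$ throughout an interval $I$. Then $y_m\ge c\eta^nY_m$, so $\theta_m\le C\eta^{-n}y_{m+1}/(RZ)$. By~\eqref{eq:Ym}, \eqref{eq:Z} and~\eqref{eq:align}, the increase of $\log R$ over $I$ is at most
\[
C_0+\int_I\Big(\frac{C\eta^{-n}}{R}-c\Big)\frac{y_{m+1}}{Z}.
\]
Hence there is $R_0$, depending on $\eta$, such that the increase is at most $C_0$ if $R\ge R_0$ on $I$. The length of $I$ plays no role.

\emph{Step 3: a gap inside $D$.} Suppose that $\theta_k(\tau_1)\le\eta$ for some $l\le k<m$. Since $|y'|\le Cy$, we have $\theta_k\le\eta e^{CL}$ on $[\tau_1,\tau_1+L]\cap[1,T]$. This is at most $1/L$ if $\eta$ is small enough in terms of $L$. We then combine~\eqref{eq:Yk}, \eqref{eq:Z}, the bound~\eqref{eq:align} with index $k$, and the comparability of $Y_k$ and $Y_m$, to get
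\[
\log R(\tau_1+t)\le\log R(\tau_1)+C_0-\beta t
\]
for $0\le t\le\min(L,T-\tau_1)$.

\emph{Step 4: conclusion.} Choose $L=2C_0/\beta$, then $\eta$, then $R_0$. As $R(1)\le C$, we may also require $R_0\ge R(1)$. Suppose $R(\tau)>R_0$, and let $\tau_0$ be the last earlier time with $R=R_0$. Divide $[\tau_0,\tau]$ into rounds. In each round, wait until $\theta_k\le\eta$ for some $l\le k<m$, and then let a further time $L$ pass. By Steps 2 and 3, a complete round increases $\log R$ by at most $2C_0-\beta L=0$. The last, incomplete round increases it by at most $2C_0$. Thus $R\le R_0e^{2C_0}$ on $[1,T]$.
\end{proof}

The hypothesis on the graph cannot be weakened.

\begin{thm}\label{thm:converse}
Let $G$ be a directed graph that is not unilateral. There is a stabilizable two-player LR game with permanent graph $G$, and an initial state $x_0$, with the following property. For every $T$ the game has exactly one linear equilibrium, up to null sets of times, and in it each player pays at least $e^T-1$. In particular, $\mathrm{PoA}(T)\ge c(e^T-1)$.
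\end{thm}
\begin{proof}
Choose strongly connected components $U_1,U_2$ of $G$, neither of which reaches the other, and nodes $v_i\in U_i$. Let $A_0$ be a Metzler matrix with graph $G$. Choose its diagonal so that the diagonal blocks of $U_1$ and $U_2$ have all column sums $1$, and those of the other components have all column sums $-1$. For each $w\in U_i$, give player $i$ a channel with column $e_{v_{3-i}}-2e_w$ in $B$ and row $e_w^\top$ in $E$. Set
\[
A=A_0+BE,\qquad r_i=0,\qquad s_i=\one+\Lambda\one_{U_{3-i}},
\]
with $\Lambda>1$. The matrices $A_-$ and $A_0$ agree off the diagonal. So both assumptions hold and the permanent graph is $G$.

The gain $K=-E$ gives the closed loop $A_0+2BE$. Its graph merges $U_1$ and $U_2$ into one component. The other components are unchanged, because no path of $G$ leaves $U_1\cup U_2$ and returns to it. Every diagonal block now has column sums $-1$. Hence the game is stabilizable and its cooperative cost is bounded in $T$.

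The gain $K=E$ gives $M=A_0$. On $U_{3-i}$ we then have $p_i\ge\Lambda(e^\tau-1)$. The nodes outside $U_i$ that are reached from $U_i$ form a Hurwitz block disjoint from $U_{3-i}$. So $p_i\le C_1(e^\tau-1)$ on $U_i$, with $C_1$ independent of $\Lambda$. For $\Lambda>2C_1$, all gradients $(p_i)_{v_{3-i}}-2(p_i)_w$ are positive for $\tau>0$. By Lemma~\ref{lem:char}, $K=E$ is an equilibrium. From $x_0=e_{v_1}$ it costs each player at least $e^T-1$.

In any linear equilibrium $p_i=\tau s_i+O(\tau^2)$, so each gradient equals $(\Lambda-1)\tau+O(\tau^2)$ and is positive for small $\tau>0$. The equilibrium therefore agrees with $K=E$ up to the first positive zero of a gradient. By the previous paragraph there is no such zero.
\end{proof}

\begin{cor}\label{cor:equiv}
For a directed graph $G$, the following are equivalent.
\begin{enumerate}[(a)]
\item $G$ is unilateral.
\item Every LR game with permanent graph $G$ satisfies $\sup_T\mathrm{PoA}(T)<\infty$.
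\item For every stabilizable LR game with permanent graph $G$, there are $c,C>0$ such that all linear equilibria on all horizons satisfy $\one^\top x(t)\le Ce^{-ct}\one^\top x(0)$ on $[0,T]$.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:converse}, each of (b) and (c) implies (a). By Theorem~\ref{thm:main}, (a) implies (b), and also implies $y\le C\one$ in a stabilizable game. For $t\le T-1$, the function $y(T-t)^\top x(t)$ is then comparable to $\one^\top x(t)$, and its time derivative is $-f_1^\top x\le-c\one^\top x$. It therefore decays exponentially. The last unit of time contributes a bounded factor, which gives (c).
\end{proof}

\subsection{Infinite Horizon}
A stationary equilibrium is a constant gain $|K|\le E$, with $A-BK$ Hurwitz, such that no player can lower its infinite-horizon cost from any initial state by another admissible stabilizing constant gain. By~\cite[Thm.~3]{GTT}, a stabilizing gain $K=\operatorname{diag}(d)E$ is a stationary equilibrium if there are $p_i\ge0$ with
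\begin{equation}\label{eq:alg}
M^\top p_i+f_i=0,\qquad d_a\sigma_a=|\sigma_a|,\qquad |d_a|\le1
\end{equation}
for all $i$ and $a$. That theorem does not say when such a solution exists. On unilateral graphs, the obvious necessary condition is sufficient.

\begin{thm}\label{thm:inf}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold and that the permanent graph is unilateral. The game has a stationary equilibrium if and only if it is stabilizable.
\end{thm}
\begin{proof}
Necessity is part of the definition. For sufficiency, let $\varepsilon>0$. For $|d|\le\one$ and $K=\operatorname{diag}(d)E$, define
\[
z=\max\{0,\alpha(M)+\varepsilon\},\qquad p_i=(zI-M^\top)^{-1}f_i .
\]
These vectors are positive, continuous in $d$, and satisfy~\eqref{eq:kappa}. By Brouwer's theorem, some $d$ equals the projection of $d+\sigma$ onto the cube. For this $d$ we have $d_a\sigma_a=|\sigma_a|$ for all $a$. If $z=0$, then $M$ is Hurwitz and~\eqref{eq:alg} holds.

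Suppose instead that $z>0$ for every $\varepsilon$. Pairing $p_1$ with a nonnegative eigenvector of $M$ for $\alpha(M)$ gives $\|p_1\|\ge c/\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $d$, $z$ and all $p_i/\|p_1\|$ converge. The limits, denoted $d$, $z$ and $\pi_i$, satisfy $\pi_1\ge0$, $\pi_1\ne0$, $z\ge0$ and
\[
M^\top\pi_i=z\pi_i,\qquad \kappa^{-1}\pi_1\le\pi_i\le\kappa\pi_1 .
\]
Also $d_ab_a^\top\pi_i=|b_a^\top\pi_i|$ for each channel $a$ of player $i$.

If a nonnegative solution of $M^\top\pi=z\pi$ vanishes at $v$, it vanishes at every node reached from $v$, and hence at every $w\ge v$. Let $k$ be the last node in the support of $\pi_1$. Let $\underline h$ and $\overline h$ be the least and greatest values of $(\pi_i)_v/(\pi_1)_v$ on that support. The vectors $\pi_i-\underline h\pi_1$ and $\overline h\pi_1-\pi_i$ are nonnegative solutions, and each vanishes at some node $v\le k$. So both vanish at $k$, and $\underline h=\overline h$.

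Thus every $\pi_i$ is a positive multiple of $\pi_1$, and $d_ab_a^\top\pi_1=|b_a^\top\pi_1|$ for all channels. Every gain $|\hat K|\le E$ then satisfies
\[
(A-B\hat K)^\top\pi_1\ge M^\top\pi_1\ge0 .
\]
For a stabilizing $\hat K$, the inverse of $A-B\hat K$ is nonpositive. This forces $\pi_1\le0$, a contradiction.
\end{proof}

\begin{rem}
Stabilizability is a linear feasibility problem~\cite[Rem.~3]{GTT}. On a unilateral graph, the existence of a stationary equilibrium is therefore decided by a linear program that does not involve the costs. The equilibrium obtained may have $|d_a|<1$ on channels with $\sigma_a=0$. We do not claim that the graph condition is necessary in Theorem~\ref{thm:inf}.
\end{rem}

\section{Examples: Two Pollution Games}
\begin{exmp}[A one-way flow]
Take two zones and $0\le\epsilon\le\frac12$, with
\[
A_0=\begin{bmatrix}1&0\\ \epsilon&1\end{bmatrix},\quad
B=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\quad E=I,
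\]
$A=A_0+B$, $r=0$, $s_1=(1,3)^\top$ and $s_2=(3,1)^\top$. Player $i$ owns channel $i$. It can clean zone $i$, but half of what it removes lands in the other zone, which it values more. Full cleaning, $K=-E$, gives a total cost of at most $8\,\one^\top x_0$. Without cleaning, $K=E$, the gradients are
\begin{align*}
\sigma_1&=e^\tau-1-6\epsilon\textstyle\int_0^\tau te^tdt,\\
\sigma_2&=e^\tau-1+\epsilon\textstyle\int_0^\tau te^tdt .
\end{align*}
Never cleaning is thus an equilibrium whenever $6\epsilon T\le1$, and its total cost is at least $4(e^T-1)\one^\top x_0$. For $\epsilon=0$ the price of anarchy grows exponentially. For $\epsilon>0$ the permanent graph is the single edge $1\to2$. Theorem~\ref{thm:main} applies, and
\[
\tfrac12\big(e^{1/(6\epsilon)}-1\big)\le\sup_T\mathrm{PoA}(T)<\infty .
\]
An arbitrarily weak one-way flow makes the loss bounded, but the bound must depend on the size of the flow.
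\end{exmp}

\begin{exmp}[The 30-zone game of~\cite{GTT}]
In that game $A$ has diagonal entries $-1$ and off-diagonal entries $0.03$. There are $60$ channels, the entries of $B$ are drawn from $[0.1,1]$, and those of $E$ equal $0.0004$. For every draw, the off-diagonal entries of $A_-$ are at least $0.006$, so the permanent graph is complete. The columns of $A$ sum to $-0.13$, so the game is stabilizable.

Stability is not automatic. Under maximal emission the column sums are $-0.13+0.72\,\bar b$, where $\bar b$ is the mean entry of $B$, and this is positive at the expected value $\bar b=0.55$. Nevertheless, for every draw and all costs satisfying Assumption~\ref{ass:2}, Corollary~\ref{cor:equiv} bounds all linear equilibrium trajectories by one decaying exponential. The rise in pollution near the terminal time observed in~\cite{GTT} stays below this envelope for every horizon. Theorem~\ref{thm:inf} also guarantees a stationary equilibrium.
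\end{exmp}

\section{Conclusions}
For LR games with strictly positive running costs, the price of anarchy of linear feedback equilibria is bounded in the horizon for all games on a given permanent graph exactly when that graph is unilateral. On such graphs, a system that the players could stabilize together is stabilized by every linear finite-horizon equilibrium, and it admits a stationary equilibrium. We have not optimized the constant in Theorem~\ref{thm:main}, and its sharp dependence on the weakest permanent flow remains open. Equilibria in nonlinear feedback, and running costs that vanish on some states, are also outside the present results.

\end{document}
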